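# A SHORT PROOF OF THE LOGARITHMIC TRAINING BOUND FOR COMPRESSED TRAINING EQUALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yılmaz and Erdoğan showed that, for noiseless transmission of independent equiprobable BPSK symbols, the $\ell_1$ formulation of compressed training equalization needs a training length only logarithmic in the length $L_G$ of the combined channel. We give a two-paragraph proof of their result, with the same constants, that uses no sparse recovery theorem and no enumeration of sign patterns. The triangle inequality shows that the perfect equalizer is the unique solution unless a pure delay, possibly negated, competes with it. Each competitor must then win one fair coin toss per training symbol. In the same model, the proof also lowers the sufficient training length from $2\log_2 L_G$ to $\log_2 L_G+1$, apart from a common term set by the failure probability.

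***Index Terms***— Semi-Blind Equalization, Compressed Training, Mutual Coherence, Random Toeplitz Matrices

## 1. INTRODUCTION

A receiver facing an unknown dispersive channel usually learns its equalizer from training symbols, which take the place of data in the packet. Blind methods rely instead on the structure of the constellation, such as its constant modulus [1] or its bounded magnitude [2]. Semi-blind methods such as [3] draw on both sources of information.

The compressed training method of Yılmaz and Erdoğan [4] minimizes the peak equalizer output subject to reproducing the training symbols. For noiseless BPSK and sufficiently long packets, they recast it as an $\ell_1$ problem with a random $L_T\times L_G$ Toeplitz matrix, where $L_T$ is the training length. Their main result [4, Corollary 4.2 and (19)] is that, with probability at least $1-L_G(L_G-1)2^{-L_T}$, this matrix has mutual coherence below one and the perfect equalizer is the unique solution.

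Their proof has two parts. Uniqueness comes from the coherence theorem for sparse recovery [5, 6], quoted for full rank matrices with $L_T<L_G$. The probability comes from counting the sign sequences that make an entry of the Gram matrix extremal. The count is carried out at lag one, stated at lag two and asserted for the other lags. The authors developed the method further in [7], and in [8] they obtained a training length close to $\log_2K$ for massive MIMO with $K$ users. Only the abstracts of these two papers were available to us, so we claim no priority over them for the sharper bound below.

In this note, we replace each part by a direct argument. The first is the equality case of the triangle inequality, applied to one row of the constraint. The second draws the symbols in time order, which treats all lags and both signs together. No outside result is used, and the conditions on rank and dimensions disappear.

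Both ideas are known in other settings. The first is a one-sparse instance of the dual certificate reasoning of Fuchs [9] and Tropp [10]. The second underlies Mercer's result that the products of random signs at a fixed lag are independent [11]. It also gives the standard fact that two windows of a uniform random string are equally likely to coincide whether or not they overlap; see [12, proof of Theorem 8] and [13, Section III]. Our contribution is to show that these two elementary steps are the whole proof, so that neither a general recovery criterion nor a joint independence lemma has to be established first.

Section 2 fixes the model and Section 3 recalls the optimization problem. Section 4 contains the proof, and Section 5 evaluates the bounds on an example.

## 2. COMMUNICATION SETUP

We work in the model of [4]:

- The transmitted symbols $s_n$, both training and data, are independent and uniform on $\{-1,+1\}$.
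- The receiver knows the training vector $\mathbf s_T=[s_p,\dots,s_{p+L_T-1}]^T$, where $L_T\ge1$.
- There is no noise. A channel of length $L_C$ and an equalizer of length $L_E$ per branch form a combined response $\mathbf g=[g_1,\dots,g_{L_G}]^T\in\mathbb R^{L_G}$, where $L_G=L_C+L_E-1\ge2$.

We number the taps from one, so the equalizer output is

$$z_n=\sum_{j=1}^{L_G}g_j\,s_{n-j+1}.$$

For a target delay $d\in\{0,\dots,L_G-1\}$, perfect equalization means that $\mathbf g$ is the standard basis vector $\mathbf e_{d+1}$.

## 3. COMPRESSED TRAINING ADAPTIVE EQUALIZATION

The output reproduces the training symbols with delay $d$ exactly when $\mathbf S\mathbf g=\mathbf s_T$, where

$$S_{t,j}=s_{p+d+t-j},\qquad 1\le t\le L_T,\quad 1\le j\le L_G. \tag{1}$$

Write $\mathbf c_1,\dots,\mathbf c_{L_G}$ for the columns of $\mathbf S$. Since $\mathbf c_{d+1}=\mathbf s_T$, the vector $\mathbf e_{d+1}$ satisfies the constraint. The problem analyzed in [4] is

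$$\textit{Setting Ig:}\qquad \text{minimize }\ \|\mathbf g\|_1\quad\text{subject to }\ \mathbf S\mathbf g=\mathbf s_T .$$

All results below concern this problem. The receiver itself minimizes $\|\mathbf z\|_\infty$ over the equalizer coefficients. The results carry over to that algorithm under the two standing assumptions of [4]: the response $\mathbf e_{d+1}$ is realizable, and the packet is long enough that $\|\mathbf z\|_\infty=\|\mathbf g\|_1$ for every $\mathbf g$.

## 4. ANALYSIS OF THE APPROACH

We need to know when $\mathbf e_{d+1}$ is the only solution of *Setting Ig*, and how likely this is. Every column of $\mathbf S$ has squared norm $L_T$, so the mutual coherence is

$$\mu(\mathbf S)=\max_{i\ne j}\frac{|\mathbf c_i^T\mathbf c_j|}{L_T}.$$

As the entries are $\pm1$, we have $\mu(\mathbf S)<1$ exactly when no two columns are equal up to sign.

**Theorem 4.1.** *For any values $\pm1$ of the symbols, $\mathbf e_{d+1}$ is the unique solution of Setting Ig if and only if $\mathbf c_j\neq\pm\mathbf s_T$ for all $j\ne d+1$. In particular, it is the unique solution whenever $\mu(\mathbf S)<1$.*

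*Proof.* Let $\mathbf g$ be feasible with $\|\mathbf g\|_1\le1$. Multiplying any row $t$ of $\mathbf S\mathbf g=\mathbf s_T$ by its right-hand side $S_{t,d+1}=\pm1$ gives

$$1=\sum_j g_j\,S_{t,j}S_{t,d+1}\le\sum_j|g_j|\le1 .$$

Equality must hold term by term in every row, so $g_j\ne0$ implies $\mathbf c_j=\operatorname{sign}(g_j)\,\mathbf s_T$. Under the stated condition only $g_{d+1}$ can be nonzero, and the constraint then gives $\mathbf g=\mathbf e_{d+1}$. Conversely, if $\mathbf c_j=\pm\mathbf s_T$ for some $j\ne d+1$, then $\pm\mathbf e_j$ is another feasible vector of norm one. □

**Corollary 4.2.** *If the symbols in (1) are independent and uniform on $\{-1,+1\}$, then*

$$P\big(\mu(\mathbf S)<1\big)\ \ge\ 1-L_G(L_G-1)\,2^{-L_T}, \tag{2}$$

$$P\big(\mathbf e_{d+1}\text{ is the unique solution of Setting Ig}\big)\ \ge\ 1-2(L_G-1)\,2^{-L_T}. \tag{3}$$

*Proof.* Fix $i<j$ and $\epsilon\in\{-1,+1\}$. Row $t$ of the equation $\mathbf c_i=\epsilon\,\mathbf c_j$ reads

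$$s_{p+d+t-i}=\epsilon\,s_{p+d+t-j}.$$

Draw the symbols in time order. When the symbol on the left is drawn, the right-hand side and all previous rows are already determined, so row $t$ holds with conditional probability $1/2$. Hence $P(\mathbf c_i=\epsilon\,\mathbf c_j)=2^{-L_T}$. There are $L_G(L_G-1)$ triples $(i,j,\epsilon)$, and the union bound gives (2). Only $2(L_G-1)$ of them involve column $d+1$, and by Theorem 4.1 the union bound over these gives (3). □

This completes the proof of the result of [4]. Inequality (2) is their Corollary 4.2, and Theorem 4.1 supplies its consequence for perfect equalization. For $0<\upsilon<1$, their prescription

$$L_T\ \ge\ 2\log_2L_G-\log_2\upsilon$$

makes the right-hand side of (2) larger than $1-\upsilon$. By (3), perfect equalization already has probability larger than $1-\upsilon$ when

$$L_T\ \ge\ \log_2L_G+1-\log_2\upsilon. \tag{4}$$

The following observation is not needed above. It shows that the coefficient of $\log_2L_G$ in (4) cannot be lowered in this model.

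**Proposition 4.3.** *Let the symbols be as in Corollary 4.2, and fix $0<\delta<1$. If $L_G\to\infty$ with $1\le L_T\le(1-\delta)\log_2L_G$, then the probability that $\mathbf e_{d+1}$ is the unique solution of Setting Ig tends to zero, uniformly in $d$.*

*Proof.* Let $r$ be the number of columns with index $j\equiv d+1\pmod{L_T}$, so that $r\ge L_G/L_T-1$. These columns contain disjoint sets of symbols. Given $\mathbf s_T$, each of the other $r-1$ therefore equals $\pm\mathbf s_T$ independently with probability $2^{1-L_T}$. By Theorem 4.1, the probability of uniqueness is at most $\exp\!\big(-(r-1)2^{1-L_T}\big)$. For large $L_G$,

$$(r-1)\,2^{1-L_T}\ \ge\ 2\Big(\frac{L_G}{\log_2L_G}-2\Big)L_G^{\delta-1},$$

and the right-hand side tends to infinity. □

## 5. NUMERICAL EXAMPLE AND CONCLUSION

The example in [4] has $L_C=15$ and $L_E=20$, so $L_G=34$. The table lists the resulting lower bounds on the probability of perfect equalization in *Setting Ig*, rounded down.

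| $L_T$ | Bound (2), from [4] | Bound (3) |
|---|---|---|
| 10 | vacuous | 0.935 |
| 13 | 0.863 | 0.991 |
| 17 | 0.991 | 0.999 |

A guarantee of 99% takes 17 training symbols by (2) and 13 by (3). The difference arises because mutual coherence compares all pairs of columns, whereas only comparisons with the training column affect the solution.

In conclusion, the logarithmic training bound for the noiseless BPSK $\ell_1$ problem rests on two facts. Every nonzero tap of a minimizer must reproduce the training sequence up to sign, and a wrong tap does so with probability $2^{1-L_T}$. We have not addressed noise, or the packet length needed to replace $\|\mathbf z\|_\infty$ by $\|\mathbf g\|_1$.
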